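# Privacy on a Sparse Map: Tight Bias Bounds for Bayesian Synthesizers

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Bayesian synthesizer conditions a fixed prior on $n$ confidential records and publishes $n$ records drawn from the posterior predictive distribution. Machanavajjhala et al. analyzed such a synthesizer for commuting data and found that its Dirichlet prior overwhelms the data on a large domain. We determine how much of this loss a better prior can avoid.**

**Suppose that there are $k\ge n$ origin blocks, $n$ is sufficiently large, $\epsilon\le1$ and $\delta\le1/n$. We construct a prior whose synthesizer is $(\epsilon,\delta)$-differentially private and whose total bias is $O(\tau)$ times the number of occupied blocks, where**

$$\tau=\frac{\ln(1/\delta)}{\epsilon}\Big(\ln\ln\min\{k,1/\delta\}+\frac1\epsilon\Big).$$

**The dependence on the domain size is doubly logarithmic and stops at $k=1/\delta$. For $n\ge\tau$ we prove a matching worst-case lower bound for every prior, and more generally for every exchangeable model.**

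## I. Introduction

In this paper we ask how accurate synthetic data can be when all of their privacy must come from a Bayesian model. The motivating application is the commuting map of Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber [1]. A workplace has a public number $n$ of workers, each living in one of $k$ blocks, and $k$ is far larger than $n$. Their algorithm conditions a Dirichlet prior on the true origins and samples synthetic workers from the result.

This design, which follows Rubin [2], has an advantage over adding noise. Under the model, real and synthetic records are exchangeable, so an analyst can apply the same likelihood to either. On a large domain, however, the Dirichlet prior fills the map with fictitious commuters. The remedies in [1] use outside data or let the support of the prior depend on the confidential table, and large domains are left there as a remaining challenge. Recent nonparametric priors do not resolve it. The worst-case guarantee of Menicucci et al. [3] for the Dirichlet process has $\delta$ of order $m/n$ when $m\le n$ records are released.

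It is therefore natural to ask whether the fault lies with these priors or with Bayesian synthesis itself. We show that it lies mostly with the priors, and we determine the part that does not. The table gives the worst-case bias, meaning the $\ell_1$ distance between the true and expected synthetic histograms, over tables with at most $s+1$ occupied blocks. It assumes $k\ge n\ge n_0$, $\epsilon\le1$, $\delta\le1/n$ and $1\le s\le\min\{\sqrt k,n/\tau\}$.

| Synthesizer | Privacy | Bias |
|---|---|---|
| Any Dirichlet prior | $(\epsilon,\delta)$ | $\Omega(n)$ (Lemma 3.1) |
| Any prior | $(\epsilon,0)$ | $\Omega(n)$ (Theorem 3.2) |
| **Best prior** | $(\epsilon,\delta)$ | $\Theta(s\tau)$ **(Theorems 4.1 and 5.1)** |
| Noisy thresholding, not Bayesian [4], [5] | $(\epsilon,\delta)$ | $O(s\ln(1/\delta)/\epsilon)$ |

Both of our main bounds reflect one phenomenon. When a Bayesian synthesizer hides one worker, its expected output must also be insensitive to much larger groups. The expected synthetic count of a block can therefore grow only slowly with the true count. The value $\tau$ is the number of workers needed before it catches up, and our prior makes it grow at the permitted speed.

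Sections II and III set up the problem and rule out Dirichlet priors and pure privacy. Section IV constructs the new prior, and Section V proves that it is optimal. Section VI discusses related work and Section VII concludes.

In summary, we give a Bayesian synthesizer of full size whose bias is bounded independently of the domain size. We prove it optimal up to an absolute constant in the range above. In that range, exact Bayesian synthesis is worse than unrestricted private synthesis by a factor $\Omega(\ln\ln\min\{k,1/\delta\}+1/\epsilon)$.

## II. Starting Point: Privacy and Utility

As in [1], workplace totals are public, so we consider one workplace. A *table* is a histogram $c\in\mathbb N^k$ with $|c|=\sum_ic_i=n$. Block $i$ is *occupied* if $c_i>0$. Two tables are *neighbors* if they differ by moving one worker. We write $\mathbf e_i$ for the $i$th unit vector.

*Definition 1 (Privacy):* Distributions $P,P'$ are $(\epsilon,\delta)$-*close* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-*private* if its output distributions on any two neighbors are $(\epsilon,\delta)$-close.

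This is approximate differential privacy, called indistinguishability in [1]. The probabilistic differential privacy of [1] implies it [5], so our lower bounds hold for that definition too. Our upper bound is for Definition 1.

*Definition 2 (Bias):* If an algorithm maps the table $c$ to a random table $Y$, its *bias* at $c$ is $\|\mathbb E_cY-c\|_1$.

This quantity controls the overestimation of commute distances reported in [1]. If distances lie in $[0,R]$ and the bias is $b$, then the expected synthetic average distance is within $Rb/(2n)$ of the true one.

Except in Theorem 3.2, we assume

$$k\ge n\ge n_0,\qquad 0<\epsilon\le1,\qquad 0<\delta\le1/n,\tag{1}$$

where $n_0$ is a sufficiently large absolute constant. We put

$$L=\ln(1/\delta),\qquad \ell=\ln\ln\min\{k,1/\delta\},\qquad \tau=L\ell/\epsilon+L/\epsilon^2 .$$

Thus $\ell\le\ln L$, and $\ell$ may be taken larger than any fixed constant. All implied constants are absolute.

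## III. Starting Point: Bayesian Synthesizers

*Definition 3 (Bayesian synthesizer):* Fix a prior $\Pi$ on probability vectors $p=(p_1,\dots,p_k)$ under which every table has positive probability. It may depend on $n,k,\epsilon,\delta$, but not on the table. Given $c$, draw $p$ from the posterior, which is proportional to $\prod_ip_i^{c_i}\,\Pi(dp)$. Output a multinomial sample $Y$ of size $n$ from $p$.

Our lower bounds cover a larger class.

*Definition 4 (Exchangeable synthesizer):* Fix an exchangeable law for the origins of $2n$ workers under which every table has positive probability as the histogram of the first $n$. Condition on that histogram being $c$, and output the histogram of the last $n$.

For a histogram $T$ with $|T|\le2n$, let $Z(T)$ be the probability that the first $|T|$ origins form one particular sequence with histogram $T$. The output distribution is

$$P_c(y)=\frac{n!}{\prod_iy_i!}\cdot\frac{Z(c+y)}{Z(c)}.\tag{2}$$

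A Bayesian synthesizer is the case $Z(T)=\int\prod_ip_i^{T_i}\,\Pi(dp)$.

We first show that tuning the Dirichlet prior is not enough.

*Lemma 3.1:* Under (1), every $(\epsilon,\delta)$-private synthesizer with a Dirichlet prior has bias $\Omega(n)$ on a table with one occupied block.

*Proof:* Let the Dirichlet parameters have sum $A$, and let $\alpha_i\le A/k$ be the smallest. Suppose $A\le n/10$. If $c_i=0$, then $P(Y_i\ge1)\le\mathbb EY_i\le\alpha_i\le1/10$. If $c_i=1$, then

$$P(Y_i=0)\le\prod_{j=0}^{n-1}\frac{n-1+A+j}{n+A+j}=\frac{n-1+A}{2n-1+A}<0.53 .$$

These bounds violate privacy, so $A>n/10$. On the table $n\mathbf e_i$, block $i$ then loses $n(A-\alpha_i)/(n+A)=\Omega(n)$ workers in expectation. ∎

Changing the prior is not enough either if we insist on $\delta=0$.

*Theorem 3.2:* For all $n\ge1$, $k\ge2$ and $\epsilon>0$, every $(\epsilon,0)$-private exchangeable synthesizer has a block $i$ with

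$$\mathbb E_{n\mathbf e_i}Y_i\le n\,\frac{e^{2\epsilon}}{e^{2\epsilon}+k-1}.$$

The prior in [1, Theorem 4.1] attains this expression with $\epsilon$ in place of $2\epsilon$.

*Proof:* All the $P_c$ have the same support. If $y$ lies in it, then $Z(c+y)>0$ for every table $c$, so every $c$ lies in the support of $P_y$. Hence $Z>0$ everywhere.

Fix $i\ne j$ and let $\omega(T)=Z(T+\mathbf e_i)/Z(T+\mathbf e_j)$. By (2), privacy gives $|\ln(\omega(T)/\omega(b))|\le\epsilon$ whenever $b\le T$, $|b|=n-1$ and $|T|=2n-1$. For a table $c$, the value $\omega(c)$ is a weighted average of the $\omega(T)$ with $T\ge c$ and $|T|=2n-1$. Therefore

$$\omega(n\mathbf e_i)\le e^{\epsilon}\omega((n-1)\mathbf e_i)\le e^{2\epsilon}\omega((n-1)\mathbf e_i+n\mathbf e_j)\le e^{3\epsilon}\omega((n-1)\mathbf e_j)\le e^{4\epsilon}\omega(n\mathbf e_j).$$

With $q_{ij}=\mathbb E_{n\mathbf e_i}Y_j/n$, this says $(q_{ij}/q_{ii})(q_{ji}/q_{jj})\ge e^{-4\epsilon}$. The AM–GM inequality gives $\sum_i1/q_{ii}=\sum_{i,j}q_{ij}/q_{ii}\ge k+k(k-1)e^{-2\epsilon}$, and the claim follows. ∎

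## IV. Revising the Prior

For a table $c$, let $S=\sum_i\min\{c_i,\tau\}$. This is at most $\tau$ times the number of occupied blocks.

*Theorem 4.1:* Under (1), there is an $(\epsilon,\delta)$-private Bayesian synthesizer such that, for every table $c$,

$$\|\mathbb E_cY-c\|_1=O(S)\qquad\text{and}\qquad\mathbb E_c\|Y-c\|_1=O\Big(S+\sum_i\sqrt{c_i}\Big).$$

The term $\sum_i\sqrt{c_i}$ accounts for ordinary multinomial sampling error.

Dividing $\epsilon$ and $\delta$ by a constant changes $\tau$ by at most a constant factor. It therefore suffices to prove $(O(\epsilon),O(\delta))$-privacy when $\epsilon$ is below a small absolute constant. If $n<\tau$, then $S=n$ and a point mass at the uniform vector is a suitable prior. So we assume $n\ge\tau$, which gives $S\ge\tau$ and $\delta\le\epsilon^2$.

### A. The Prior

A Dirichlet vector is obtained by normalizing independent gamma weights. We multiply each weight by a random discount, which the posterior gradually removes as the count of the block grows. A shared parameter $x\in(0,1]$ controls the total weight of the empty blocks.

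Let $\alpha=L/\epsilon^2$, $K=\min\{k,\delta^{-2}\}$, $\beta=1/80$ and $J=\lfloor\log_4(\tau/L)\rfloor$. Define

$$\kappa_j=2^{-j}\epsilon/L\quad(0\le j<J),\qquad\kappa_J=1/\tau,\qquad U(t)=\ln4\sum_{j<J}e^{-\kappa_jt}\quad(t\in\mathbb R).$$

Then $e^{-U(0)}=4^{-J}\in[L/\tau,4L/\tau]$. Define $z=z(x)$ by

$$\alpha e^{-U(-z)}=nx/K.\tag{3}$$

We have $z\ge0$, because $\alpha e^{-U(0)}\ge L/(1+\epsilon\ell)\ge1\ge nx/K$. Put

$$u_j(x)=e^{\kappa_jz}\ln4\quad(j<J),\qquad u_J(x)=1-x.$$

Let $\nu_x$ be the law of

$$w=B\,V\exp\Big(-\sum_{j\le J}\kappa_jN_j\Big),\tag{4}$$

where $B\sim\mathrm{Bernoulli}(K/k)$, $V\sim\mathrm{Gamma}(\alpha,1)$ and $N_j\sim\mathrm{Poi}(u_j/(1-e^{-\kappa_j}))$ are independent. Write $W=\sum_iw_i$. **Our prior is the law of $p=w/W$** when $(x,w_1,\dots,w_k)$ has law proportional to

$$W^n\,x^{\tau-1}e^{-\beta nx}\,dx\prod_i\nu_x(dw_i).$$

This measure is finite because each weight is bounded by a gamma variable.

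The factor $W^n$ cancels the denominator of the likelihood. Given $x$ and $c$, the weights are therefore independent with laws $\nu_{x,c_i}$, where $\nu_{x,a}(dw)\propto w^a\nu_x(dw)$. Tilting each factor of (4) by its $a$th power gives the posterior sampler in Algorithm 1.

---
**Algorithm 1** Synthesize

Draw $x$ from the density $f_c$ in (7)
**for** $i=1..k$ **do**
  Set $B=1$ if $c_i>0$; otherwise draw $B\sim\mathrm{Bernoulli}(K/k)$
  Draw $V\sim\mathrm{Gamma}(\alpha+c_i,1)$
  Draw $N_j\sim\mathrm{Poi}\big(u_j(x)e^{-\kappa_jc_i}/(1-e^{-\kappa_j})\big)$ for $0\le j\le J$
  Compute $w_i$ by (4)
**end for**
**return** a multinomial sample of size $n$ from $w/W$

---

Define the *rate* at count $a$ by

$$\lambda(a)=(\alpha+a)\exp\big(-U(a-z)-(1-x)e^{-a/\tau}\big).\tag{5}$$

It increases with $a$. The gamma and Poisson moment formulas give

$$\int w^a\,\nu_x(dw)=\frac Kk\,\lambda(0)\lambda(1)\cdots\lambda(a-1)\qquad(a\ge1).\tag{6}$$

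Thus $\nu_{x,a}$ has mean $\lambda(a)$ for $a\ge1$, and $\nu_x$ has mean $(K/k)\lambda(0)=nxe^{x-1}/k$. By (6), the posterior density of $x$ on $(0,1]$ is

$$f_c(x)\propto x^{\tau-1}\exp\Big(-(\beta n-\Delta)x-\sum_{j<J}u_j(x)\Delta_j\Big),\tag{7}$$

where $\Delta_j=\sum_i\sum_{0\le a<c_i}e^{-\kappa_ja}$ and $\Delta=\Delta_J$. Since $\kappa_{J-1}\ge2/\sqrt{\alpha\tau}\ge2/\tau$, we have $\Delta_j\le\Delta$ for all $j$. Summing the geometric series gives $S/2\le\Delta\le2S$.

### B. The Growth of the Rate

Let $\sigma=-U'$. This function is positive and decreasing, and $\sigma(t-b)\le e^{\kappa_0b}\sigma(t)$ for $b\ge0$.

*Lemma 4.2:* For $t\ge0$,

$$\sigma(t)=O\Big(\frac{\kappa_0}{1+\kappa_0t}\Big),\qquad\tau e^{-U(t)}=O\big(L(1+\kappa_0t)^2\big),\qquad tU(t)\le\tfrac32\tau.\tag{8}$$

For $t\le0$ and $b\ge0$, with $h=U(t)-U(0)\ge0$,

$$\sigma(t)\le\kappa_0(h+3),\qquad U(t+b)-U(0)\ge e^{-\kappa_0b}h-3\kappa_0b.\tag{9}$$

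*Proof:* All sums here are over $j<J$. For $t\ge0$ we have $\sigma(t)\le\ln4\sum\kappa_j\le3\kappa_0$. Also $t\sigma(t)=\ln4\sum\kappa_jte^{-\kappa_jt}=O(1)$, since the $\kappa_j$ are geometrically spaced. Next,

$$U(0)-U(t)\le\ln4\sum\min\{1,\kappa_jt\}\le\ln4\,\big(\log_2(1+\kappa_0t)+3\big),$$

and $tU(t)\le\ln4\sum1/\kappa_j\le\tau\ln4$. This proves (8).

For $t\le0$, each $e^{-\kappa_jt}-1$ is nonnegative. Writing $e^{-\kappa_jt}=(e^{-\kappa_jt}-1)+1$ gives the first part of (9). The identity $e^{-\kappa(t+b)}-1=e^{-\kappa b}(e^{-\kappa t}-1)-(1-e^{-\kappa b})$ gives the second. ∎

*Lemma 4.3:* Let $x\ge1/n$. Then $z\le2\tau$, and:

1. $\lambda(z+t)=O(L(1+\kappa_0t)^2)$ for $t\ge0$.
2. $a-4\tau\le\lambda(a)\le a+\alpha$ and $|\lambda(a)-a|=O(\min\{a,\tau\})$ for $a\ge1$.
3. $\lambda(a+1)-\lambda(a)=O(1)$ for $a\ge4\tau$.

*Proof:* By (3) and $\alpha\le n\le K$, we have $e^{\kappa_0z}\le U(-z)\le\ln(\alpha K)\le2\ln K\le4e^\ell$. Hence $z\le2\ell/\kappa_0\le2\tau$.

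(1) If $t\le\tau$, then $\alpha+z+t\le4\tau$ and (8) applies. If $t>\tau$, then $\lambda(z+t)\le4t\le4t^2/\alpha=4L\kappa_0^2t^2$.

(2) The bound $\lambda(a)\le a+\alpha$ is immediate. The lower bound is trivial for $a<4\tau$. For $a\ge4\tau$ we have $a-z\ge a/2$, so $U(a-z)+e^{-a/\tau}\le4\tau/a$ by (8), and $\lambda(a)\ge a-4\tau$.

It remains to show $\lambda(a)=O(a)$ for $1\le a\le\alpha$. If $a\ge L$, then (8) gives $\lambda(a)\le2\alpha e^{-U(a)}=O(L+a^2/\alpha)=O(a)$. If $a<L$, apply (9) with $t=-z$ and $b=a$. Writing $\theta=e^{-\kappa_0a}$, we get

$$\alpha e^{-U(a-z)}\le e^3\big(\alpha e^{-U(0)}\big)^{1-\theta}(nx/K)^\theta\le e^3(4L)^{a/L}\le e^3(1+4a).$$

The last step uses convexity of the exponential.

(3) By (5) and (8), $\lambda(a+1)/\lambda(a)\le(1+1/a)\exp(\sigma(a-z)+e^{-a/\tau}/\tau)=1+O(1/a)$. ∎

### C. The Shared Parameter

If almost every block were heavily discounted, normalizing by $W$ would magnify the small weights and expose them. The parameter $x$ prevents this, while staying small when few workers live in sparse blocks.

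*Lemma 4.4:* For every table, $P(x<1/n)\le\delta$, $\mathbb E[nx]=O(S)$ and $P(W<n/12)=O(\delta)$.

*Proof:* For $j<J$ the functions $u_j$ decrease in $x$, and by (3) their sum is $\ln(\alpha K/(nx))$. Hence

$$-xu_j'(x)\ge0,\qquad\sum_{j<J}-xu_j'(x)=1.\tag{10}$$

By (7), $2f_c(2x)\ge2^\tau e^{-(\beta n-\Delta)x}f_c(x)$ for $x\le1/2$. Integrating gives $P(x<1/n)\le e^\beta2^{-\tau}\le\delta$. It also gives $P(x<1/2)\le\delta$ when $\Delta\ge\beta n$.

By (10), the ratio of $f_c(x)$ to $x^{\tau+\Delta-1}e^{-(\beta n-\Delta)x}$ is nonincreasing. If $\Delta\le\beta n/2$, comparison with this gamma density gives $\mathbb Ex\le2(\tau+\Delta)/(\beta n)$. Otherwise $n<2\Delta/\beta$. In both cases $\mathbb E[nx]=O(S)$.

For the last claim, first suppose $\Delta\ge\beta n$ and fix $x\ge1/2$. Each $\nu_{x,a}$ stochastically dominates $\nu_x$. For $k$ independent draws from $\nu_x$, the means sum to $nxe^{x-1}\ge n/4$ and the second moments sum to $K\lambda(0)\lambda(1)=O(n)$. The Chernoff bound obtained from $e^{-y}\le1-y+y^2/2$ gives $P(W<n/12)\le e^{-\Omega(n)}$. This is at most $\delta$ because $n\ge\ell L$.

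Now suppose $\Delta<\beta n$ and fix $x\ge1/n$. Blocks with fewer than $10\tau$ workers hold at most $10S\le n/4$ workers in total. Let $q=\lceil L\rceil$. For a block with $c_i\ge10\tau$, (6) and Lemma 4.3 give

$$\mathbb Ew_i^{-q}\le\lambda(c_i-q)^{-q}\le(c_i/2)^{-q}.$$

So the event $w_i<c_i/(2e)$ has probability at most $\delta$. By Markov's inequality, the large blocks where it occurs hold more than $n/4$ workers with probability at most $4\delta$. Otherwise $W\ge n/(4e)>n/12$. ∎

*Lemma 4.5:* The draw of $x$ is $(O(\epsilon),2\delta)$-private.

*Proof:* We first show that $u_j$ is convex in $x$ for $j<J$. Let $H(z)=U(-z)=\sum_{j<J}u_j$. Then $dx/dz=-xH'$ and $du_j/dx=-\kappa_ju_j/(xH')$. Since each of these $u_j$ is at least $1$,

$$(H')^2\ge\sum_{j<J}\kappa_j^2u_j^2\ge H''.$$

Thus $d(xH')/dz=x(H''-(H')^2)\le0$. It follows that $\kappa_ju_j/(xH')$ increases with $z$ and so decreases with $x$, which proves convexity.

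Consequently $f_c(x)/x^{\tau-1}$ is log-concave. The density $g$ of $\zeta=\ln x$ therefore satisfies $(\ln g)'(\zeta)=\tau-e^\zeta\psi(\zeta)$, with $\psi$ continuous and nondecreasing. Let $\zeta_0=\sup\{\zeta\le0:e^\zeta\psi(\zeta)\le\tau\}$. For $v>0$, wherever the arguments are at most $0$,

$$(\ln g)'(\zeta_0-v)\ge\tau(1-e^{-v}),\qquad(\ln g)'(\zeta_0+v)\le-\tau v.\tag{11}$$

Moving any point a further $2\epsilon$ away from $\zeta_0$ thus multiplies $g$ by at most $e^{-\tau(2\epsilon)^2/3}\le\delta$. Hence $P(|\zeta-\zeta_0|>2\epsilon)\le2\delta$.

Passing to a neighboring table changes each $\Delta_j$ by at most $1$. By (7) and (10), it changes $(\ln g)'$ by at most $2$, and by (11) it moves $\zeta_0$ by at most $4/\tau$. So one interval of length $O(\epsilon)$ has probability at least $1-2\delta$ under both tables. On this interval the log ratio of the two densities varies by $O(\epsilon)$. Since both densities integrate over it to $1-O(\delta)$, the log ratio itself is $O(\epsilon+\delta)=O(\epsilon)$ there. ∎

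### D. Analysis of Privacy

We do not claim that the weights are private. The privacy of a discounted block relies on the final sampling step, which the next lemma captures.

*Lemma 4.6:* Let $\Lambda>0$ and $\xi\ge0$ be independent. Suppose that $M,r>0$ and $0\le\eta\le1$ satisfy

$$P(\Lambda>M)\le\delta,\qquad r\ln(1+r/M)\ge8L,\qquad\mathbb Ee^{r\xi}\le e^\eta.$$

Then the mixed Poisson laws $\mathrm{Poi}(\Lambda)$ and $\mathrm{Poi}(\Lambda e^{-\xi})$ are $(2\eta,6\delta)$-close.

*Proof:* We compare the joint laws of $\Lambda$ and the count $y$. Let $E=\{\Lambda\le M,\ |y-\Lambda|\le r\}$, and note that $r^2\ge8ML$. For $\mu\le M$, the standard Poisson tail bounds give

$$P(\mathrm{Poi}(\mu)\ge\mu+r)\le e^{-\frac r2\ln(1+r/\mu)}\le\delta,\qquad P(\mathrm{Poi}(\mu)\le\mu-r/2)\le e^{-r^2/(8\mu)}\le\delta.$$

Moreover $\xi\le L/r$ except with probability $e\delta$. If also $\Lambda\le M$, then $\Lambda-\Lambda e^{-\xi}\le ML/r\le r/8$. So $E$ has probability at least $1-6\delta$ under both laws.

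The likelihood ratio of the second law to the first is $\mathbb E_\xi\exp(-\xi y+\Lambda(1-e^{-\xi}))$. On $E$ it is at most $\mathbb Ee^{r\xi}\le e^\eta$. By Jensen's inequality it is at least $\exp(-r\mathbb E\xi-M\mathbb E\xi^2/2)$. Finally, $r\mathbb E\xi\le\eta$ and $M\mathbb E\xi^2/2\le M(e^\eta-1)/r^2\le\eta$. ∎

*Lemma 4.7:* Let $x\ge1/n$ and let $a\ge0$ be an integer. The laws of $\mathrm{Poi}(24w)$ for $w\sim\nu_{x,a}$ and for $w\sim\nu_{x,a+1}$ are $(O(\epsilon),O(\delta))$-close.

*Proof:* We may set $B=1$. This matters only if $a=0$ and $K=\delta^{-2}$, and then it changes the law of the count by at most $24\lambda(0)\le24n/K\le24\delta$ in total variation.

A $\mathrm{Gamma}(b,1)$ variable is the product of independent $\mathrm{Gamma}(b+1,1)$ and $\mathrm{Beta}(b,1)$ variables, and independent Poisson variables add. So if $w\sim\nu_{x,a+1}$, then $we^{-\xi}\sim\nu_{x,a}$, where

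$$\xi=\frac X{\alpha+a}+\sum_{j\le J}\kappa_jN_j',\qquad X\sim\mathrm{Exp}(1),\quad N_j'\sim\mathrm{Poi}(u_je^{-\kappa_ja}),$$

and $w$, $X$ and the $N_j'$ are independent.

We apply Lemma 4.6 with $\Lambda=24w$ and $M=24e\lambda(a+q)$, where $q=\lceil L\rceil$. By (6), $\mathbb Ew^q\le\lambda(a+q)^q$, so $P(\Lambda>M)\le\delta$. With $t=a-z$ and $r<\alpha+a$,

$$\ln\mathbb Ee^{r\xi}=-\ln\Big(1-\frac r{\alpha+a}\Big)+(1-x)e^{-a/\tau}(e^{r/\tau}-1)+U(t-r)-U(t).\tag{12}$$

Let $A$ be a large absolute constant, and let $\epsilon\le1/(2A)$. Our choice of $r$ will satisfy $r\le A\sqrt{L(\alpha+a)}\le A\epsilon(\alpha+a)$. The first term of (12) is then $O(\epsilon)$. The second is at most $A\epsilon(1+a/\tau)e^{1/2-a/(2\tau)}=O(\epsilon)$. The rest is at most $r\sigma(t-r)$. It remains to arrange that $r\ln(1+r/M)\ge8L$ and $r\sigma(t-r)=O(\epsilon)$.

*Case $t\ge0$.* Let $\rho=\min\{L(1+\kappa_0t),\sqrt{L(\alpha+a)}\}\ge L$ and $r=A\rho$. Lemma 4.3 gives $M=O(\rho^2/L)$, with a constant independent of $A$. For large $A$,

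$$r\ln(1+r/M)\ge\min\{r,r^2/M\}\ln2\ge8L.$$

Also $t-r\ge t/2-AL$. Hence $r\sigma(t-r)\le re^{A\epsilon}\sigma(t/2)=O(\epsilon)$ by (8).

*Case $t<0$.* Let $h=U(t)-U(0)$ and $r=AL/(1+h)$. Here $\alpha+a+q\le4\tau$ and $\kappa_0q\le1/2$. So (9) gives $M\le CLe^{-h/2}$, with $C$ independent of $A$. For large $A$ and every $h\ge0$,

$$r\ln(1+r/M)\ge\frac{AL}{1+h}\ln\Big(1+\frac{Ae^{h/2}}{C(1+h)}\Big)\ge8L.$$

Also $r\sigma(t-r)\le re^{A\epsilon}\kappa_0(h+3)=O(\epsilon)$ by (9). ∎

*Proof of Theorem 4.1 (privacy):* Consider an auxiliary algorithm that draws $x$ and $w$ as in Algorithm 1. It releases $x$ and conditionally independent counts $Y_i^*\sim\mathrm{Poi}(24w_i)$.

Given $x$, the counts are independent, and moving one worker changes only two of their laws. Lemmas 4.5 and 4.7, basic composition and the bound $P(x<1/n)\le\delta$ show that this algorithm is $(O(\epsilon),O(\delta))$-private.

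Post-process its output by keeping a uniformly random set of $n$ of the $|Y^*|$ workers, and fail if $|Y^*|<n$. Given $w$ and success, the result is a multinomial sample of size $n$ from $w/W$. By Lemma 4.4, failure has probability at most $O(\delta)+P(\mathrm{Poi}(2n)<n)=O(\delta)$. So on every table, Algorithm 1 is within total variation $O(\delta)$ of an $(O(\epsilon),O(\delta))$-private algorithm. ∎

### E. Analysis of Utility

*Proof of Theorem 4.1 (utility):* The event $x<1/n$ contributes at most $2n\delta\le2$ to either quantity. Fix $x\ge1/n$ and take expectations conditionally on it.

The total weight of the empty blocks has mean at most $nx$ and variance at most $nx\lambda(1)=O(nx)$. An occupied block with $c_i<4\tau$ has $\mathbb Ew_i^2=\lambda(c_i)\lambda(c_i+1)=O(c_i^2)$. A block with $c_i\ge4\tau$ has variance $\lambda(c_i)(\lambda(c_i+1)-\lambda(c_i))=O(c_i)$. Lemma 4.3 and Minkowski's inequality now give

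$$\|\mathbb Ew-c\|_1=O(S+nx),\qquad\big(\mathbb E\|w-c\|_1^2\big)^{1/2}=O\Big(S+nx+\sum_i\sqrt{c_i}\Big).\tag{13}$$

We have $|n-W|\le\|w-c\|_1$ and $\|np-c\|_1\le2\|w-c\|_1$. The identity

$$np-c=(w-c)+\frac cn(n-W)+\Big(p-\frac cn\Big)(n-W)$$

therefore yields

$$\|\mathbb E[np]-c\|_1\le2\|\mathbb Ew-c\|_1+\frac2n\,\mathbb E\|w-c\|_1^2=O(S+nx).$$

Here we used $S\le n$, $x\le1$ and $(\sum_i\sqrt{c_i})^2\le nS$. Averaging over $x$ with Lemma 4.4 proves the bound on the bias.

For the second bound, couple $Y$ record by record with a multinomial sample $Y'$ from $c/n$, so that $\mathbb E\|Y-Y'\|_1\le\mathbb E\|np-c\|_1$. Since $\mathbb E\|Y'-c\|_1\le\sum_i\sqrt{c_i}$, the bound follows from (13) and Lemma 4.4. ∎

## V. Bounding Every Prior

We now show that both terms of $\tau$ are necessary.

*Theorem 5.1:* Assume (1), and let $s$ be an integer with $1\le s\le\min\{\sqrt k,n/\tau\}$. Every $(\epsilon,\delta)$-private exchangeable synthesizer has bias $\Omega(s\tau)$ on some table with at most $s+1$ occupied blocks.

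Fix such a synthesizer. Since $n\ge\tau$, we have $\delta\le\epsilon^2$. We will choose small absolute constants $\gamma$ and then $\gamma'$, and finally $n_0$. Let $D=\lfloor\gamma'\tau\rfloor\ge\gamma'\tau/2$.

We move workers one at a time from block $1$ into an initially empty block $i$. This gives a path of tables

$$c^a=c^0+a(\mathbf e_i-\mathbf e_1),\qquad0\le a\le D+1.$$

Write $P_a$ and $\mathbb E_a$ for the output law and expectation at $c^a$. Until the end of Lemma 5.4, assume that $\mathbb E_aY_1\ge n/4$ along the whole path.

Let $\mu_a=nZ(c^{a+1})/Z(c^a)$ for $0\le a\le D$. By (2), every table $y$ with $y_1\ge1$ satisfies

$$(y_i+1)\,P_a(y+\mathbf e_i-\mathbf e_1)=\frac{\mu_a}n\,y_1\,P_{a+1}(y).\tag{14}$$

Summing over $y$ gives

$$\mu_a/4\le\mathbb E_aY_i\le\mu_a.\tag{15}$$

### A. Synthetic Counts Have Long Tails

Identity (14) and privacy together force $Y_i$ to take large values about as often as a Poisson variable would.

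*Lemma 5.2:* Let $0\le m\le D$, let $v$ be an integer with $1\le v\le n/16$, and let $\pi=P_m(Y_i\ge v,\ Y_1\ge v)$. Then

$$\pi\ge\tfrac17(1+44v/\mu_m)^{-v}-v\delta.$$

If $v\le\mu_m/1000$, then also $\pi\ge1/10$.

*Proof:* Let $\pi_j=P_m(Y_i\ge j,\ Y_1\ge n/8-j)$. Then $\pi\ge\pi_v$. Also $\pi_0\ge1/7$, because $Y_1\le n$ and $\mathbb E_mY_1\ge n/4$.

For $j<v$, let $E_j=\{Y_i=j,\ Y_1\ge n/8-j\}$. Clearly $\pi_{j+1}\ge\pi_j-P_m(E_j)$. By (14) and privacy,

$$\pi_{j+1}\ge\frac{\mu_m}{16v}P_{m+1}(E_j)\ge\frac{\mu_m}{16ev}\big(P_m(E_j)-\delta\big).$$

Together these give $(1+44v/\mu_m)\pi_{j+1}\ge\pi_j-\delta$. Iterating proves the first claim.

Identity (14) also gives $P_{m+1}(Y_i<v,\ Y_1\ge n/8)\le8v/\mu_m$. If $v\le\mu_m/1000$, privacy then yields $\pi\ge1/7-8e/1000-\delta\ge1/10$. ∎

### B. From One Worker to a Group

Define

$$G(\mu)=\begin{cases}L/\ln(eL/\mu),&0<\mu\le L,\\ \sqrt{\mu L},&\mu\ge L.\end{cases}$$

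This function is increasing, and $G(\theta\mu)\le\theta G(\mu)$ for $\theta\ge1$.

The next lemma is the main step. Ordinary group privacy allows a factor $e^{\epsilon d}$ when $d$ workers move. Here the factor is $e^{4\epsilon}$ for all $d$ up to order $G(\mu_a)$.

*Lemma 5.3:* If $\mu_a\le L/\epsilon^2$, $1\le d\le\gamma G(\mu_a)$ and $a+d\le D$, then $|\ln(\mu_{a+d}/\mu_a)|\le4\epsilon$.

*Proof:* Write $\mu=\mu_a$. By induction on $d$, we may assume $|\ln(\mu_b/\mu)|\le4\epsilon$ for $a\le b<a+d$.

Let $Q_b$ be the law of the pooled histogram $T=c^b+Y$ under $P_b$. We show that $Q_a$ and $Q_{a+d}$ overlap, and then that $T$ nearly determines $\mu_b$ under $Q_b$.

*Step 1: an event at the midpoint.* Let $g=\lfloor d/2\rfloor$ and $m=a+g$. We choose $v$ in Lemma 5.2 as follows.

- If $\mu\ge L$, take $v=\lfloor\mu_m/1000\rfloor=\Omega(\mu)$. Then $\pi\ge1/10$. Here $v\le n/16$ because $\mu_m\le4n$ by (15).
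- If $\mu<L$, take $v=2d\le2\gamma L$. For small $\gamma$ we have $v\le n/16$ and $1+44v/\mu_m\le eL/\mu$. Hence $\pi\ge\delta^{2\gamma}/7-L\delta$.

In both cases, for small $\gamma$,

$$\pi\ge\delta^{2\gamma}/10,\qquad v\ge2d,\qquad d^2/v=O(\gamma L),\qquad v/\mu=\Omega(1/L).\tag{16}$$

Also $\epsilon d\le\gamma L$, since $G(\mu)\le L/\epsilon$.

*Step 2: overlap.* Let $T=c^m+y$ with $P_m(y)>0$ and $y_i,y_1\ge v$. By (2), for $a\le b<a+d$,

$$\frac{Q_{b+1}(T)}{Q_b(T)}=\frac n{\mu_b}\cdot\frac{T_i-b}{T_1-c_1^b+1}.$$

Multiplying these ratios outward from $m$ gives

$$\frac{Q_a(T)Q_{a+2g}(T)}{Q_m(T)^2}=\prod_{j=0}^{g-1}\frac{\mu_{m-1-j}}{\mu_{m+j}}\cdot\frac{y_i-j}{y_i+j+1}\cdot\frac{y_1-j}{y_1+j+1}\ge e^{-4\epsilon d-2d^2/v}.$$

Indeed, the first fraction is at least $e^{-8\epsilon}$, and each of the others is at least $1-d/v\ge e^{-2d/v}$. If $d$ is odd, one further factor is needed:

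$$\frac{Q_{a+d}(T)}{Q_{a+2g}(T)}=\frac n{\mu_{m+g}}\cdot\frac{y_i-g}{y_1+g+1}\ge\frac v{2e^4\mu}.$$

Summing over these $T$ and using (16), we obtain

$$\sum_T\sqrt{Q_a(T)Q_{a+d}(T)}\ge e^{-O(\gamma L+\ln L)}\ge\delta^{1/8},\tag{17}$$

provided that $\gamma$ is small and $n_0$ is large.

*Step 3: the pooled histogram determines $\mu_b$.* Let $R(T)=nZ(T+\mathbf e_i-\mathbf e_1)/Z(T)$, which does not depend on $b$. By (2),

$$P_{b+1}(y)/P_b(y)=R(c^b+y)/\mu_b.$$

Let $\mathcal B_b$ be the set of $T$ in the support of $Q_b$ with $|\ln(R(T)/\mu_b)|>2\epsilon$. Apply Definition 1 separately to the events on which the displayed ratio is below $e^{-2\epsilon}$ and above $e^{2\epsilon}$. This gives

$$Q_b(\mathcal B_b)\le\frac\delta{1-e^{-\epsilon}}+\frac\delta{e^{2\epsilon}-e^\epsilon}\le\frac{3\delta}\epsilon\le3\sqrt\delta.$$

If $|\ln(\mu_{a+d}/\mu_a)|>4\epsilon$, then every $T$ in both supports lies in $\mathcal B_a\cup\mathcal B_{a+d}$. By Cauchy–Schwarz, the sum in (17) is then at most $2(3\sqrt\delta)^{1/2}<\delta^{1/8}$, a contradiction. ∎

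### C. The Cost of Catching Up

By Lemma 5.3, multiplying $\mu_a$ by a large constant takes order $G(\mu_a)/\epsilon$ workers. We now add up these costs.

*Lemma 5.4:* If $\mu_0\le\min\{1,\tau/\sqrt k\}$, then $\mu_D\le D/2$.

*Proof:* Let $\mu^*=\min\{D/2,L/\epsilon^2\}$, which is at least $L$ because $\ell$ is large. Suppose the claim fails, and let $b\le D$ be the first index with $\mu_b>\mu^*$. Put $\mu_-=eL\delta^\gamma$, so that $\gamma G(\mu_-)=1$, and define

$$F(\mu)=\int_{\mu_-}^{\max\{\mu,\mu_-\}}G(y)\,\frac{dy}y.$$

Let $a_0$ be the least index such that $\mu_a\ge\mu_-$ for all $a_0\le a\le b$. If $a_0>0$, then (15) and privacy give $P_{a_0}(Y_i\ge1)\le e\mu_-+\delta$. Lemma 5.2 with $v=1$ then gives $\mu_{a_0}=O(\mu_-)$, and so $F(\mu_{a_0})=O(1)$. Whether or not $a_0=0$, we have $F(\mu_{a_0})\le F(\mu_0)+O(1)$.

Starting at $a_0$, jump repeatedly from $a$ to $\min\{b,\ a+\lfloor\gamma G(\mu_a)\rfloor\}$ until $b$ is reached. By Lemma 5.3, each jump raises $F$ by at most $4\epsilon G(e^4\mu_a)\le4e^4\epsilon G(\mu_a)$. Every jump but the last has length at least $\gamma G(\mu_a)/2$, and the last has $G(\mu_a)\le L/\epsilon$. Hence $F(\mu^*)-F(\mu_0)\le C(\epsilon D+L)$, where $C$ depends only on $\gamma$.

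Evaluating the integral and dividing by $L$, we get

$$\ln\min\Big\{\ln\frac{eL}{\mu_0},\ \gamma L\Big\}+2\Big(\sqrt{\mu^*/L}-1\Big)\le C\big(\gamma'(\ell+1/\epsilon)+1\big).\tag{18}$$

Both terms on the left are nonnegative. Choose $\gamma'\le1/8$ with $\sqrt{\gamma'}\le1/(4C)$.

If $\ell\ge1/\epsilon$, then $\tau\le2L\ell^2$, so $\mu_0\le Lk^{-1/4}$. The first term of (18) is at least $\ell-\ln(1/\gamma)$, while the right side is at most $\ell/2+C$. This is impossible for large $\ell$.

If $\ell<1/\epsilon$, then $\mu^*=D/2\ge\gamma'L/(4\epsilon^2)$. The second term is at least $\sqrt{\gamma'}/\epsilon-2$, while the right side is at most $\sqrt{\gamma'}/(2\epsilon)+C$. This is impossible because $1/\epsilon>\ell$ is large. ∎

*Proof of Theorem 5.1:* Suppose that the bias is below $b=sD/4$ on every table with at most $s+1$ occupied blocks. For $I\subseteq\{2,\dots,k\}$ with $|I|\le s$, let $c(I)$ have $D$ workers in each block of $I$ and the rest in block $1$.

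For $|I|=s$ and $i\in I$, consider the path starting at $c^0=c(I\setminus\{i\})$, so that $c^D=c(I)$. Its tables have at most $s+1$ occupied blocks and at least $n/2$ workers in block $1$. Since $b\le n/4$, the assumption $\mathbb E_aY_1\ge n/4$ holds.

Choose $I$ of size $s$, and then $i\in I$, uniformly at random. Given $I\setminus\{i\}$, the block $i$ is uniform among $k-s\ge k/2$ empty blocks of $c^0$. The expected synthetic counts of these blocks sum to at most $b$, so $\mathbb E_0Y_i$ is at most $2b/k$ on average.

Hence there is an $I$ in which at least half the blocks have $\mathbb E_0Y_i\le4b/k$. For each of them, (15) gives

$$\mu_0\le16b/k\le s\tau/k\le\min\{1,\tau/\sqrt k\}.$$

By Lemma 5.4 and (15), each has $\mathbb E_{c(I)}Y_i\le D/2$. The bias at $c(I)$ is therefore at least $(s/2)(D/2)=b$, a contradiction. ∎

## VI. Related Work

The closest earlier work studies particular priors. Machanavajjhala et al. [1] found the exact pure privacy condition for the Dirichlet prior and sufficient conditions for a probabilistic relaxation. Charest [6] showed that the usual combining rules for multiple imputation fail for the private beta-binomial synthesizer. Quick [7] extended the approach of [1] to Poisson-gamma models. Menicucci et al. [3] analyze Pitman–Yor priors and identify singletons as the main obstacle. For a Dirichlet process of strength $\theta$, their guarantee for $m$ records requires $\delta>m/(\theta+n+m-1)$. To our knowledge, these works leave open the optimal bias over all priors.

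A second line of research releases a posterior draw of the parameter. Privacy there comes from conditions on the likelihood and prior, or from tempering [8], [9], [10], [11]. Our synthesizer uses the exact multinomial likelihood, and its privacy proof relies on releasing only sampled records.

Outside the Bayesian framework, noisy thresholding gives error independent of the domain size [4], [5]. The idea that rare cells should be suppressed comes from that work. We do not improve on its accuracy, and Theorem 5.1 shows that no exchangeable synthesizer can match it in our range. Lower bounds for unrestricted private sampling [12] and private microdata [13] apply to all algorithms, so they do not measure the additional cost of exchangeability.

Several of our tools are borrowed. Normalizing independent weights and arranging a conditionally independent posterior is familiar from normalized random measures [14]. The concentration step in Lemma 4.5 follows the treatment of densities that are a power of $x$ times a log-concave function [15]. Identity (14) is related to Robbins's empirical Bayes formula [16], and its use in Lemma 5.2 echoes the size-bias characterization of the Poisson law [17]. The tail bound on the privacy loss in Lemma 5.3 is standard [18], as is Poissonization.

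## VII. Conclusions

For $k\ge n\ge\max\{n_0,\tau\}$, $\epsilon\le1$ and $\delta\le1/n$, the optimal worst-case bias per occupied block of a full-size Bayesian synthesizer is $\Theta(\tau)$. Under approximate differential privacy, the large-domain problem of [1] can thus be addressed by changing only the prior, with no outside data. What remains is a factor of order $\ln\ln\min\{k,1/\delta\}+1/\epsilon$ over the guarantee of noisy thresholding, and no exchangeable model removes it.

Our results are asymptotic. We have not optimized the constants, $n_0$ is very large, and we report no experiments. We also make no claim about the validity of combining rules under our prior. Natural next questions are the optimal bias for releases of other sizes, and whether the same rate can be attained under the stronger probabilistic definition of [1].
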